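# Online Mechanism Design for Cloud Computing with Slack and Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online mechanisms for a cloud with $C$ instances in which an interrupted job must restart from scratch. Jobs have arbitrary values and demands, lengths in $[1,\kappa]$, and time windows at least $s$ times their lengths. When jobs can be resumed, any fixed $s>1$ is known to give a truthful constant-competitive mechanism for single-instance jobs. We show that this fails under restarts, and we determine the correct order. For every fixed $\varepsilon>0$, all $s\ge1+\varepsilon$, all $\kappa\ge4$ and all $C$, the optimal randomized competitive ratio for social welfare against an oblivious adversary is
$$\Theta\Big(1+\frac{\log\kappa}{\log(s\log\kappa)}\Big).$$
The lower bound holds for all online algorithms, even with unit demands. The upper bound is attained by a mechanism that knows $\kappa$ and $s$. It is truthful in expectation in all five parameters of a job, provided that agents cannot widen their windows or understate their demands or lengths, and that the provider can withhold output. For constant $s>1$ the ratio is $\Theta(\log\kappa/\log\log\kappa)$, which beats the $O(\log\kappa)$ obtained by classifying jobs by length.

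## 1 Introduction

Many cloud jobs lose all their progress when they are interrupted. A provider who runs such a job takes a risk, since more valuable work may arrive before the job ends. The provider must then either turn the new work away or waste the time already spent. It must also decide on the basis of reports from customers who may lie.

Liu et al. [2014] posed this problem for jobs that occupy several instances at once. The competitive ratios of their mechanisms grow at least linearly with $\kappa$, the ratio of the longest to the shortest job length. Their hard examples use jobs that must start the moment they are released. We ask how much welfare can be guaranteed when every customer is willing to wait a little.

### 1.1 Existing Guarantees under Slack

An input has *slackness* $s$ if the window of every job is at least $s$ times its length. For resumable jobs that use one instance each, slack removes all dependence on $\kappa$. Lucier et al. [2013] gave a constant-competitive algorithm for every fixed $s>1$, and Azar et al. [2015] gave a truthful one. These schedulers pause jobs and continue them later. It is natural to hope that slack is equally useful under restarts, since it lets an interrupted job try again. We show that it is not.

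### 1.2 Online Mechanism Design with Restarts

We use the model of Liu et al. [2014], with release times and deadlines also private. The provider has $C$ identical instances, and finitely many jobs arrive over time. Job $j$ has a type $\theta_j=(r_j,d_j,n_j,l_j,v_j)$, consisting of a release time $r_j\ge0$, a deadline $d_j$, a demand $n_j\in\{1,\dots,C\}$, a length $l_j\in[1,\kappa]$ and a value $v_j>0$. Slackness $s$ means that $d_j-r_j\ge s\,l_j$ for all $j$. The provider knows $C$, $\kappa$ and $s$, and learns of a job at its reported release time. Logarithms are binary, and $\kappa\ge4$.

A *run* of $j$ holds $n_j$ instances during a half-open time interval. It is *complete* if it lasts $l_j$ time units inside $[r_j,d_j]$. A run can be interrupted at any time and is then worthless. Agent $j$ obtains $v_j$ if it receives the output of a complete run. Its utility is this value minus its payment, and the *welfare* is the total value obtained.

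The provider hands over output at the reported deadline, and may discard it instead. An agent may report a later release time, an earlier deadline, a larger demand, a larger length and any value. The restrictions on times and lengths are the usual ones [Porter 2004; Hajiaghayi et al. 2005; Azar et al. 2015]. Our mechanisms also accept reports that violate slackness, which is needed only for the welfare bounds.

A mechanism is *truthful in expectation* if reporting the true type maximizes each agent's expected utility, whatever the others report. It is *universally truthful* if this holds for every outcome of its coins. It is *individually rational* if a truthful agent never has negative utility.

**Definition 1.1.** A type $\theta'$ *dominates* $\theta$ if $r'\le r$, $d'\ge d$, $n'\le n$, $l'\le l$ and $v'\ge v$. A deterministic rule for choosing winners is *monotone* if a winner still wins when its report is replaced by a dominating one.

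The *critical value* of a job is the infimum of the values with which it would win, all other reported data being fixed.

**Lemma 1.2** [Hajiaghayi et al. 2005]. *Serving the winners of a monotone rule and charging them their critical values is truthful and individually rational.*

Indeed, a truthful agent with critical value $p$ has utility $\max(v_j-p,0)$, and no permitted misreport lowers $p$.

**Definition 1.3.** A mechanism is *$c$-competitive* if, on every fixed input of slackness $s$, its expected welfare is at least $\mathrm{OPT}/c$. Here $\mathrm{OPT}$ is the best offline welfare with $C$ instances.

### 1.3 Our Results

Let $R(\kappa,s)=1+\log\kappa/\log(s\log\kappa)$.

**Theorem 1.4.** *Fix $\varepsilon>0$. In the model of Section 1.2, the following hold for all $C\ge1$, $\kappa\ge4$ and $s\ge1+\varepsilon$.*

1. *Every randomized online algorithm has competitive ratio $\Omega(R(\kappa,s))$, even if all demands are $1$.*
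2. *There is an individually rational mechanism that is truthful in expectation and $O(R(\kappa,s))$-competitive for arbitrary demands. The hidden constant depends only on $\varepsilon$.*

The proof has three parts.

1. (Section 2) We prove the lower bound. It shows that a constant ratio requires $s=\kappa^{\Omega(1)}$.
2. (Section 3) For $s\ge4$, we give a greedy mechanism $\Gamma_S$ with ratio $O(1+\log\kappa/\log s)$. This is optimal when $s\ge\log\kappa$.
3. (Section 4) For $s\ge1+\varepsilon$ with $0<\varepsilon\le1$, we give a clock based mechanism $\Gamma_C$ with ratio $O(\log\kappa/\log\log\kappa+\varepsilon^{-5}\log^{5/6}\kappa)$. This is optimal in the remaining range for fixed $\varepsilon$.

### 1.4 Related Work

Porter [2004] and Hajiaghayi et al. [2005] designed truthful online schedulers for a single machine. The latter obtained a randomized $O(\log\kappa)$ ratio for unequal lengths. Liu et al. [2014] allowed multi-instance demands. With $n_{\max}$ denoting the largest demand, they give ratios $O(\kappa)$ for $n_{\max}\le C/2$ and $O(n_{\max}\kappa)$ in general. Chen et al. [2016] proved a lower bound of order $\kappa/\log\kappa$ for deterministic truthful mechanisms. None of these works assumes slack.

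Canetti and Irani [1998] proved a randomized lower bound of $\Omega(\sqrt{\log\kappa/\log\log\kappa})$ using jobs with no slack. We borrow from them the idea of nesting jobs at many scales. Our construction must also defeat an algorithm that waits before starting a job. It gives a quadratically larger bound, also at $s=1$.

The closest results with slack are those of Lucier et al. [2013] and Azar et al. [2015]. Their constant-competitive schedulers apply to our unit-demand inputs, so Section 2 separates resuming from restarting.

With restarts on one machine, constant ratios are known for equal values [Hoogeveen et al. 2000], for equal lengths [Fung et al. 2012], and for values given by special functions of the length [Borodin et al. 2026]. Zhou and Li [2026] study such cases under a common additive slack. For general values and constant $s>1$, we know of no earlier unbounded randomized lower bound and no earlier $o(\log\kappa)$ upper bound.

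We use several standard tools. Executing one of many simulated schedules at random follows Awerbuch et al. [1994]. Rounded value densities appear in Azar et al. [2015], and discarding an allocation to preserve truthfulness appears in Gerding et al. [2011]. Our clock is protected from manipulation by a form of the loser-independence of Chekuri and Gamzu [2009].

## 2 A Lower Bound

We begin with the limits of online allocation, ignoring incentives. We even allow the algorithm extra capacity.

**Theorem 2.1.** *Let $s\ge1$ and $\kappa\ge4$, and let $C,\lambda$ be positive integers. Against the optimum with $C$ instances, every randomized online algorithm with $\lambda C$ instances has competitive ratio at least*
$$\frac{\log\kappa}{80\,\lambda\log(s\log\kappa)}.$$
*This holds even if $n_j=1$ and $d_j-r_j=s\,l_j$ for every job.*

We construct a random input and analyze it in two lemmas. Fix an integer $k\ge2$, and set
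$$Q=\lceil s\rceil k^2,\qquad T_0=1,\qquad \ell_i=(k+1)^2T_{i-1},\qquad T_i=3Q\ell_i\qquad(1\le i\le k).$$

A *level-0 block* is an interval of length $1$ with no jobs, called an *atom*. A *level-$i$ block* is an interval of length $T_i$ containing exactly $Q$ independent level-$(i-1)$ blocks, called its *sub-blocks*. It therefore contains $Q^i$ atoms.

Write $T=T_{i-1}$. The sub-blocks are placed by a sequence of *trials*, the first of which starts when the block starts. A trial starting at time $t$ proceeds as follows.

1. Release $C$ *level-$i$ jobs* of type $(t,\ t+s\ell_i,\ 1,\ \ell_i,\ kQ^{i-1})$.
2. Place a sub-block, called the *probe*, on $[t+kT,\ t+(k+1)T)$.
3. Toss a coin that succeeds with probability $1/k$. On failure, the next trial starts when the probe ends.
4. On success, leave a *gap* from the end of the probe until $t+\ell_i$. Then place $k$ consecutive sub-blocks, called the *wall*. The next trial starts when the wall ends.

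The process stops once $Q$ sub-blocks have been placed, possibly in the middle of a wall. The coin of the last probe is always tossed. There are at most $Q$ trials, each lasting at most $2\ell_i$, and $s\le Q$. Hence all sub-blocks and all job windows lie inside the block. The input is one level-$k$ block.

The construction creates a dilemma. A job started before a probe occupies its instance during the probe, and the trial will probably fail. A job started after a successful probe occupies its instance during the whole wall.

**Lemma 2.2.** $\mathbb E[\mathrm{OPT}]\ge0.3\,kCQ^k$.

*Proof.* In each successful trial of a level-$i$ block, run that trial's jobs on $[t,t+\ell_i)$ and ignore its probe. Schedule all other sub-blocks recursively. Let $CQ^io_i$ be the expected welfare of this schedule.

Let $X$ and $U$ be the numbers of trials and successes in the block. Whether a trial takes place depends only on earlier coins, so $\mathbb E[U]=\mathbb E[X]/k$. Since $X\le Q\le X+kU$, we get $Q/(2k)\le\mathbb E[U]\le Q/k$. Therefore $o_i\ge\frac12+(1-\frac1k)o_{i-1}$, with $o_0=0$. This gives $o_k\ge\frac k2(1-1/e)\ge0.3k$. ∎

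**Lemma 2.3.** *Every deterministic online algorithm earns at most $3Q^k$ per instance in expectation.*

*Proof.* Assign each run to a free instance when it starts, and fix one instance. Consider a complete run $[u,u+\ell_i)$ of a level-$i$ job, together with the level-$i$ block that released the job. Call the run *overhanging* if it ends after the last sub-block of that block ends. Otherwise, call it *lucky* if it contains a successful probe of that block, and *ordinary* if it does not.

*Overhanging runs.* Let $E$ be the end of the last sub-block. The overhanging runs end in $(E,E+s\ell_i)$ at times at least $\ell_i$ apart, so there are at most $\lceil s\rceil$ of them. Their value is at most $\lceil s\rceil kQ^{i-1}=Q^i/k$. There are $Q^{k-i}$ blocks of level $i$, so the total over all $k$ levels is at most $Q^k$.

*Ordinary runs.* We claim that an ordinary run contains $k$ whole sub-blocks. Suppose first that $t+kT<u\le t+\ell_i$ for a successful trial starting at $t$. Then the run contains $[t+\ell_i,\ t+\ell_i+kT)$. Since the run is not overhanging, this interval is a full wall.

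Otherwise, for each successful trial, the run either starts after the gap or starts no later than the probe. In the second case it ends before the probe ends, because it is not lucky. So the run meets no gap.

Apart from the gaps, the block up to time $E$ is tiled by wall sub-blocks and by the intervals $[t,t+(k+1)T)$ of its trials. Each tile has length at most $(k+1)T$ and contains a sub-block. The run has length $(k+1)^2T$ and covers at most two tiles partially. The tiles it covers fully thus have total length greater than $(k-1)(k+1)T$, so there are at least $k$ of them. This proves the claim.

Hence the value of an ordinary run is at most the number of atoms it contains. Runs on one instance are disjoint, so the total is at most $Q^k$.

*Lucky runs.* For a probe $\pi$ of a level-$i$ block, let $|\pi|=Q^{i-1}$ be its number of atoms. Let $\chi_\pi$ indicate that our instance runs a level-$i$ job throughout $\pi$. The value of the lucky runs is at most
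$$\sum_\pi k\,|\pi|\,\chi_\pi\,\mathbf 1[\pi\text{ succeeds}].$$
The existence of $\pi$ and the value of $\chi_\pi$ are determined before its coin affects the input. The expectation of the sum is therefore $\mathbb E\big[\sum_\pi|\pi|\chi_\pi\big]$.

Probes of the same level are disjoint. Probes of different levels with $\chi_\pi=1$ are also disjoint, since the instance runs one job at a time. So this expectation is at most $Q^k$. ∎

*Proof of Theorem 2.1.* Averaging Lemma 2.3 over the coins of the algorithm and comparing with Lemma 2.2 gives a ratio of at least $k/(10\lambda)$. After rescaling time so that $\ell_1=1$, the largest length is
$$(3Q(k+1)^2)^{k-1}\le(14sk^4)^{k-1}.$$
Take
$$k=\Big\lceil\frac{\log\kappa}{\log(14s\log^4\kappa)}\Big\rceil\ \ge\ \frac{\log\kappa}{8\log(s\log\kappa)}.$$
If $k=1$, the claimed bound is below $1$ and there is nothing to prove. Otherwise $2\le k\le\log\kappa$, so all lengths lie in $[1,\kappa]$. ∎

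## 3 A Greedy Mechanism

Both of our mechanisms are first designed for an enlarged cloud. We explain how to remove the extra capacity, and then treat large slack.

### 3.1 Plans with Extra Capacity

Let $\Lambda$ be a positive integer. A *$\Lambda$-plan* is an online, possibly randomized, rule that starts runs, interrupts runs and declares winners. For every outcome of its coins it must satisfy three conditions.

1. The runs in progress have total demand at most $\Lambda C$, and at most $\Lambda$ of them belong to any one job.
2. Each winner is declared by its deadline and has one *designated* complete run.
3. The choice of winners is monotone.

A plan has *ratio* $\alpha$ if the expected value of its winners is at least $\mathrm{OPT}/\alpha$ on every input of slackness $s$.

**Lemma 3.1.** *A $\Lambda$-plan of ratio $\alpha$ yields a $5\Lambda\alpha$-competitive mechanism on $C$ instances that is individually rational and truthful in expectation.*

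*Proof.* Place each run, when it starts, in one of $5\Lambda$ simulated clouds of capacity $C$.

Reserve $2\Lambda$ clouds for runs of demand greater than $C/2$. Fewer than $2\Lambda$ such runs coexist, so each gets a cloud to itself. Any other run goes to one of the remaining $3\Lambda$ clouds that has load at most $C/2$ and holds no run of the same job. Fewer than $2\Lambda$ clouds fail the first test and fewer than $\Lambda$ fail the second, so a suitable cloud exists.

Choose one simulated cloud uniformly in advance, keep the choice secret, and execute only that cloud. Agent $j$ receives output exactly when it is a winner whose designated run lies in the chosen cloud. It then pays its critical value in the plan, which can be determined at $d_j$.

Given the coins of the plan, each winner is served with probability exactly $1/(5\Lambda)$. The expected welfare and all expected utilities are therefore those of Lemma 1.2 divided by $5\Lambda$. ∎

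### 3.2 Large Slack

Let $s\ge4$, $K=s/2$ and $m=\lceil\log_K\kappa\rceil$. For $q=1,\dots,m$, the *class-$q$ slots* are the intervals $[xK^q,(x+1)K^q)$ with $x=0,1,\dots$. A job *fits* such a slot if the slot lies in its window and $l_j\le K^q$. The *area* of $j$ is $n_jl_j$.

> **Algorithm 1: the plan of $\Gamma_S$.** Process each slot at its start time, breaking ties by class. For a class-$q$ slot:
>
> 1. List the jobs that fit the slot and have not won, in decreasing order of $v_j/(n_jl_j)$. Break ties by fixed identities.
> 2. A job wins if the jobs before it in the list have total area less than $CK^q$.
> 3. Sort these winners by decreasing demand. Run them one after another on a *shelf* of instances, opening a new shelf whenever the next job would overrun the slot.

**Theorem 3.2.** *For $s\ge4$, the mechanism $\Gamma_S$ obtained from Algorithm 1 by Lemma 3.1 is individually rational, truthful in expectation and $100\lceil\log_{s/2}\kappa\rceil$-competitive.*

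*Proof.* We show that Algorithm 1 is a $5m$-plan of ratio $4$.

*Capacity.* This is the shelf argument of Coffman et al. [1980]. The winners of a slot have area less than $2CK^q$. Let $h_x$ be the demand of the first job on shelf $x$. The jobs of shelf $x$, together with the first job of shelf $x+1$, have area at least $h_{x+1}K^q$. Each job is counted at most twice, so $\sum_{x\ge2}h_x\le4C$. Thus each class uses at most $5C$ instances.

*Monotonicity.* The outcome of a job depends only on its own report and on the jobs ranked above it. Under a dominating report, $j$ fits every slot it fitted before. The jobs now ranked above it form an initial segment of those ranked above it before, and their outcomes are unchanged. So $j$ wins in its old slot unless it has already won.

*Welfare.* Let $j$ be a job of an optimal schedule that never wins. Let $q\ge1$ be least with $l_j\le K^q$. The window of $j$ has length at least $sK^{q-1}=2K^q$, so it contains an interval of length $2K^q$ around the optimal run of $j$. This interval contains a class-$q$ slot, to which we charge $j$.

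The optimal runs charged to a slot lie within an interval of length $3K^q$, so they have area at most $3CK^q$. If any job is charged to the slot, then the winners of the slot have area at least $CK^q$ and rank above all charged jobs. The charged value is thus at most three times the value of these winners. Adding the optimal jobs that do win gives ratio $4$. ∎

## 4 A Clock Based Mechanism

For constant slack, slots cannot give a ratio below order $\log\kappa$. In this section we reach the bound of Theorem 2.1.

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $s\ge1+\varepsilon$. For every integer $K\ge2$ there is a $\Lambda$-plan of ratio $100$ with*
$$\Lambda=O\big(\log_K\kappa+(K/\varepsilon)^5\big).$$
*With $K=\lceil\log^{1/6}\kappa\rceil$, Lemma 3.1 gives a mechanism $\Gamma_C$ that is individually rational, truthful in expectation and $O(\log\kappa/\log\log\kappa+\varepsilon^{-5}\log^{5/6}\kappa)$-competitive.*

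We group the lengths into classes of ratio $K$. Trying all start times and lengths on a fine grid would cost $\mathrm{poly}(K/\varepsilon)\cdot C$ instances in each class, which is too much. Instead, all classes share one pool of that size. A job leaves the pool only when it is almost finished, and then uses $O(C)$ instances reserved for its class.

Old attempts must leave the pool when enough other work has appeared. A clock measures this work. The difficulty for truthfulness is that a job might gain by influencing the clock. We therefore let a job move the clock only when it wins a lottery or when its last chance has passed.

### 4.1 The Allocation Rule

Set
$$m=\lceil\log_K\kappa\rceil,\qquad J=\lceil5/\varepsilon\rceil,\qquad H=JK,\qquad N=2H^2,\qquad M=N^2.$$

**Priorities.** The *density* $\rho_j$ is $v_j/n_j$ rounded down to an integer power of $2$. The *weight* is $w_j=\rho_jn_j$, so that $v_j/2<w_j\le v_j$. We write $n(X)$ and $w(X)$ for the total demand and weight of a set $X$.

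Order the jobs by decreasing density, then by decreasing latest start time $d_j-l_j$, and then by fixed identities. Job $i$ *covers* $j$ if $i$ precedes $j$ and $d_i-l_i\ge d_j-l_j$. Covering is transitive.

Let $\mathrm{Top}(X)$ consist of the jobs of $X$ whose predecessors in $X$ have total demand less than $C$. Then $n(\mathrm{Top}(X))<2C$, and $n(\mathrm{Top}(X))\ge C$ whenever $n(X)\ge C$. Deleting a job outside $\mathrm{Top}(X)$ does not change $\mathrm{Top}(X)$.

**Cells.** For $q=1,\dots,m$, let $F_q=K^{q-1}/J$. A *class-$q$ cell* is an interval $c=[a_c,e_c)$ whose endpoints are nonnegative multiples of $F_q$ and whose length lies between $JF_q=K^{q-1}$ and $HF_q=K^q$. Its *decision time* is $b_c=e_c-2F_q$.

Job $j$ *fits* $c$ if $c$ lies in its window and $l_j\le e_c-a_c$. The pair $(j,c)$ is then an *attempt*, with start time
$$\sigma_{j,c}=\min(a_c+2F_q,\ d_j-l_j).$$
Since $J\ge5$, we have
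$$a_c\le\sigma_{j,c}<b_c,\qquad \sigma_{j,c}+l_j\le\min(d_j,\ b_c+4F_q).\tag{1}$$

**Coins.** Order all cells by start time, breaking ties in a fixed way. Each cell has an independent coin that shows heads with probability $1/N$. A cell is *clear* if no earlier cell of its class that intersects it shows heads. It is *open* if it is clear and shows heads.

Open cells of one class are disjoint. At most $H^2$ cells of one class contain a given point, so each cell is clear with probability at least $1/2$.

**The clock.** A job is *pending* until it first wins. An attempt may become *live* and is later *closed* for good. A job is *live* if it has a live attempt. When a job wins, all its live attempts are closed.

A *tick* of size $x$ advances a global clock by $x$. After each tick, we close every live attempt $(j,c)$ for which the clock has advanced by at least $C\rho_j$ since it became live. We say that such an attempt *expires*.

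> **Algorithm 2: the plan of $\Gamma_C$.** At each time $t$, perform these steps in order. They have an effect only at a discrete set of times.
>
> 1. *Lottery.* Take the cells $c$ with $a_c=t$ in order. Let $P_c$ be the set of jobs that fit $c$ and have not won a lottery, and toss the coin of $c$. If $c$ is open, the jobs of $\mathrm{Top}(P_c)$ win the lottery, and the clock ticks by $w(\mathrm{Top}(P_c))$.
> 2. *Auction.* For $q=1,\dots,m$, let $X$ be the set of jobs with a live attempt in a class-$q$ cell of decision time $t$. The jobs of $\mathrm{Top}(X)$ win the auction, and all these attempts are closed.
> 3. *Departure.* For each clear cell $c$ with $b_c=t$, let $L_c$ be the set of jobs that fit $c$, fit no cell with a later decision time, and have not won a lottery. The clock ticks by $w(\mathrm{Top}(L_c))/N$.
> 4. *Entry.* Consider each attempt $(j,c)$ with $\sigma_{j,c}=t$, $c$ clear and $j$ pending. It becomes live if the pending jobs that fit $c$ and cover $j$ have total demand less than $C$.
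> 5. *Eviction.* Close all live attempts of every job whose live predecessors have total demand at least $MC$.

Every job that fits $c$ is released by time $a_c$, so the rule is online. An auction winner may later win a lottery as well. Allowing this keeps the lottery independent of the other steps.

**Runs.** Each live attempt $(j,c)$ is backed by a run of $j$ started at $\sigma_{j,c}$, after Step 5. Attempts of $j$ with equal start times share a run. If a run completes while it backs a live attempt, its output is stored.

If a job first wins in an auction, we designate the run backing one of its attempts in that auction. If it first wins in a lottery, we start a new run at once and designate it. A run is interrupted when it is neither designated nor backing a live attempt.

### 4.2 Feasibility and Truthfulness

**Lemma 4.2.** *Algorithm 2 satisfies the first two conditions of a $\Lambda$-plan with $\Lambda=10m+(H+1)(M+1)$.*

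*Proof.* By (1) and the definition of fitting, designated runs are complete and winners are declared by their deadlines.

A lottery run lies inside its open cell, so lottery runs use at most $2C$ instances per class. Class-$q$ auctions take place at multiples of $F_q$, and by (1) their winners finish within time $4F_q$. These winners therefore use at most $8C$ instances per class.

After Step 5, the live jobs have total demand less than $(M+1)C$. Fix such a job $j$, and let $q\ge1$ be least with $l_j\le K^q$. The job fits only cells of class at least $q$, so each of its start times is either $d_j-l_j$ or a multiple of $F_q$. Since $l_j\le HF_q$, at most $H+1$ of its runs are in progress at once. ∎

**Lemma 4.3.** *For every outcome of the coins, Algorithm 2 is monotone.*

*Proof.* Fix the coins and the other reports. Let $\theta'$ dominate $\theta$, and suppose that $j$ wins under $\theta$ but not under $\theta'$. Under $\theta'$, job $j$ fits every cell that it fits under $\theta$, and its density and latest start time are no smaller. Its predecessors under $\theta'$ therefore form an initial segment $S$ of its predecessors under $\theta$.

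Under $\theta'$, job $j$ wins no lottery. By induction over the cells, the lottery winners are then the same as if $j$ were absent. The same induction works under $\theta$. Indeed, if $j$ fits an open cell $c$ under $\theta$, its loss under $\theta'$ shows that $n(S\cap P_c)\ge C$, so it loses again. Hence the lotteries agree in the two executions, and under $\theta$ job $j$ wins an auction through some attempt $(j,c)$.

Job $j$ fits $c$ in both executions, so it belongs to no $L_{c'}$ with $b_{c'}<b_c$. All ticks therefore agree up to the end of Step 2 at time $b_c$. Given the ticks and coins, the history of a job depends only on its own report and on its predecessors. So the jobs of $S$ have the same history in both executions up to that moment.

Now follow $(j,c)$ under $\theta'$. It starts no earlier than under $\theta$. Any job counted against it in Step 4 belongs to $S$, covers $j$ under $\theta$, and was pending at the start time under $\theta$. So the attempt becomes live.

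It does not expire, since it sees a subset of the same ticks and its density is no smaller. It is not evicted, since the live predecessors of $j$ are always a subset of those under $\theta$. For the same reason $j$ wins the auction at $b_c$. This is a contradiction. ∎

### 4.3 Competitive Ratio

Fix an optimal schedule without interruptions, and let $I_j=[t_j,t_j+l_j)$ be its run of job $j$. We first assign a cell to each optimal job. We then charge the optimal jobs that lose to the winners of the plan.

**Lemma 4.4.** *Each optimal job $j$ fits a cell $c=c_j$, chosen independently of the coins, such that $[\sigma_{j,c},b_c]\subseteq I_j$ and one of the following holds:*

- *($j$ is early) $a_c\in I_j$;*
- *($j$ is late) $j$ fits no cell whose decision time is later than $b_c$.*

*Proof.* Let $q\ge1$ be least with $l_j\le K^q$. Put $F=F_q$ and $p=\lceil l_j/F\rceil$. Then $J\le p\le H$ and $d_j-r_j-l_j\ge\varepsilon l_j\ge5F$. Let $a$ be the least multiple of $F$ with $a\ge t_j$, so that $a+pF<t_j+l_j+2F$.

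If $a+pF\le d_j$, take $c=[a,a+pF)$. Then $t_j\le a_c\le\sigma_{j,c}<b_c<t_j+l_j$, and $j$ is early.

Otherwise $d_j<t_j+l_j+2F$. Let $e$ be the greatest multiple of $F$ with $e\le d_j$, and take $c=[e-pF,e)$. We have $a_c>d_j-l_j-2F\ge r_j$. So $j$ fits $c$, and $\sigma_{j,c}=d_j-l_j\ge t_j$. Moreover,
$$d_j-3F<b_c\le d_j-2F<t_j+l_j.$$
Job $j$ fits no cell of a lower class. Any class-$q$ cell that it fits ends by $e$. Any cell of a higher class that it fits has decision time at most $d_j-4F$. Thus $j$ is late. ∎

**Lemma 4.5.** *Let $Y\subseteq X$.*

*(a) If $n(Y)\le C$, then $w(Y)\le w(\mathrm{Top}(X))$.*

*(b) If the jobs of each density in $Y$ have total demand at most $2C$, then $w(Y)\le5\,w(\mathrm{Top}(X))$.*

*Proof.* Let $Z=\mathrm{Top}(X)$. We may assume $Z\ne X$, so that $n(Z)\ge C$. Let $\rho$ be the smallest density in $Z$. All jobs outside $Z$ have density at most $\rho$.

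In case (a), $n(Y\setminus Z)\le n(Z\setminus Y)$, and hence $w(Y\setminus Z)\le w(Z\setminus Y)$. In case (b),
$$w(Y\setminus Z)\le2C(\rho+\rho/2+\cdots)=4C\rho\le4\,w(Z).\qquad∎$$

Let $A$ and $B$ be the total weights of the auction winners and the lottery winners. Let $G$ be the sum of all ticks. Let $W$ be the sum of $w_j$ over all attempts $(j,c)$ that become live. Put $\mu_c=w(\mathrm{Top}(P_c))$ if $c$ is clear, and $\mu_c=0$ otherwise.

**Lemma 4.6.** $\mathbb E[G]\le3\,\mathbb E[B]$ *and* $\mathbb E[W]\le5N\,\mathbb E[B]$.

*Proof.* The number $\mu_c$ is determined by the coins of earlier cells, and $B$ is the sum of $\mu_c$ over the cells showing heads. Hence $\mathbb E[\sum_c\mu_c]=N\,\mathbb E[B]$.

For a clear cell $c$, the set $\mathrm{Top}(L_c)\subseteq P_c$ splits into its last job and the remaining jobs. Each part has demand at most $C$, so $w(\mathrm{Top}(L_c))\le2\mu_c$ by Lemma 4.5(a). Thus $G\le B+\frac2N\sum_c\mu_c$, which gives the first bound.

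Let $Y\subseteq P_c$ be the set of jobs whose attempt in $c$ becomes live. Among the jobs of one density in $Y$, let $j$ be the last in the order. The others cover $j$ and start no earlier than $j$, so they were pending when $(j,c)$ entered. Their total demand is therefore less than $C$. Lemma 4.5(b) gives $w(Y)\le5\mu_c$, and the second bound follows. ∎

Let $O$ be the set of optimal jobs $j$ that never win and whose cell $c_j$ is clear. Call $j\in O$ *crowded* if, after Step 5 at some time $\tau_j\in I_j$, the live jobs of density at least $\rho_j$ have total demand at least $MC$. Let $O_2$ be the set of crowded jobs, and let $O_1=O\setminus O_2$.

**Lemma 4.7.** $w(O_1)\le G+A$.

*Proof.* For an interval $I$, let $\gamma(I)$ be the sum of the ticks during $I$ plus the weight of the jobs that win an auction during $I$. We claim that $\gamma(I_j)\ge C\rho_j$ for every $j\in O_1$. Suppose not, and write $c=c_j$.

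Let $i$ be $j$ itself, or a job that fits $c$ and covers $j$. Then $\rho_i\ge\rho_j$ and $[\sigma_{i,c},b_c]\subseteq I_j$. Suppose that $(i,c)$ becomes live.

- It cannot expire, since $\gamma(I_j)<C\rho_i$.
- It cannot be evicted, since the jobs kept in Step 5 would then make $j$ crowded.
- It cannot lose its auction, since the winners would then have weight at least $C\rho_j$.

So in this case $i$ wins by time $b_c$.

Since $j$ never wins, $(j,c)$ does not become live. Hence the set $D$ of jobs counted against it in Step 4 has $n(D)\ge C$. Take any $i\in\mathrm{Top}(D)$. If $i$ is still pending in Step 4 at time $\sigma_{i,c}$, then by transitivity every job counted against $(i,c)$ is a predecessor of $i$ in $D$. So $(i,c)$ becomes live, and $i$ wins by time $b_c$.

It follows that every job of $\mathrm{Top}(D)$ wins during $I_j$. Each contributes its weight to $\gamma(I_j)$, through either an auction or a lottery tick. This gives $\gamma(I_j)\ge C\rho_j$, a contradiction, and the claim is proved.

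The optimal schedule uses at most $C$ instances at any time. Therefore
$$C\,w(O_1)\le\sum_{j\in O_1}n_j\gamma(I_j)\le C(G+A).\qquad∎$$

**Lemma 4.8.** $\mathbb E[w(O_2)]\le20\,\mathbb E[B]$.

*Proof.* For an attempt $\beta$ of a job $i$, let $Z_\beta$ be the weight of the jobs $j\in O_2$ such that $\rho_j\le\rho_i$ and $\beta$ is live after Step 5 at time $\tau_j$. By the definition of crowding,
$$MC\,w(O_2)\le\sum_{\beta=(i,c')}n_iZ_\beta.\tag{2}$$

Fix $\beta$. If it never becomes live, then $Z_\beta=0$. Otherwise, let it become live at time $\sigma$ and be closed at time $\eta$. We split the jobs counted in $Z_\beta$ into three groups.

*Boundary jobs.* The jobs whose interval $I_j$ contains $\sigma$ or $\eta$ have total demand at most $2C$. Their weight is at most $2C\rho_i$. Every other counted job has $I_j\subseteq(\sigma,\eta)$. For the next two groups, note that all optimal jobs with $c_j=c$ are running at time $b_c$, so their total demand is at most $C$.

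*Late jobs.* The late jobs with $c_j=c$ belong to $L_c$. By Lemma 4.5(a), their weight is at most $N$ times the departure tick of $c$. This tick occurs at $b_c\in(\sigma,\eta)$. The ticks in $(\sigma,\eta)$ sum to less than $C\rho_i$, so this group has weight at most $NC\rho_i$.

*Early jobs.* The early jobs with $c_j=c$ belong to $P_c$, so their weight is at most $\min(\mu_c,C\rho_i)$. Since $a_c\in(\sigma,\eta)$, the attempt $\beta$ is live when the coin of $c$ is tossed.

For every cell $c$, define $y_c=\min(\mu_c,C\rho_i)$ if $\beta$ is live when its coin is tossed, and $y_c=0$ otherwise. This group has weight at most $\sum_cy_c$. Each $y_c$ is determined by earlier coins, so
$$\mathbb E\Big[\sum_cy_c\Big]=N\,\mathbb E\Big[\sum_{c\text{ shows heads}}y_c\Big].$$
Each term of the last sum is at most $C\rho_i$ and comes with a tick at least as large. The attempt expires once the ticks reach $C\rho_i$. So the last sum is at most $2C\rho_i$, and it is zero if $\beta$ never becomes live.

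Adding the three groups and using $2+3N\le4N$ gives
$$\mathbb E[Z_\beta]\le4NC\rho_i\Pr[\beta\text{ becomes live}].$$
By (2) and Lemma 4.6,
$$\mathbb E[w(O_2)]\le\frac{4N}{M}\,\mathbb E[W]\le\frac{20N^2}{M}\,\mathbb E[B]=20\,\mathbb E[B].\qquad∎$$

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, Algorithm 2 is a $\Lambda$-plan with $\Lambda=O(m+H^5)$. Let $V$ be the total value of its winners, so that $A,B\le V$.

Each cell $c_j$ is clear with probability at least $1/2$, and $w_j>v_j/2$. An optimal job with a clear cell either wins or belongs to $O$. Lemmas 4.6–4.8 now give
$$\frac{\mathrm{OPT}}4\le\mathbb E\big[V+w(O_1)+w(O_2)\big]\le\mathbb E[V+A+23B]\le25\,\mathbb E[V].\qquad∎$$

*Proof of Theorem 1.4.* Part 1 follows from Theorem 2.1 with $\lambda=1$, since every competitive ratio is at least $1$.

For Part 2, we may assume $\varepsilon\le1$. If $s\ge\max(4,\log\kappa)$, then $\log(s\log\kappa)\le4\log(s/2)$, and we use $\Gamma_S$. Otherwise $\log(s\log\kappa)=O(\log\log\kappa)$, and we use $\Gamma_C$. ∎

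### 4.4 Discussion

First, truthfulness can be strengthened when individual demands are small. Suppose that all demands are at most $C'=\lfloor C/\Lambda\rfloor$ and that the provider may run several copies of a job at once. In both plans $\Lambda$ does not depend on the capacity, so the provider can execute the entire plan built for capacity $C'$. By Lemma 1.2, this mechanism is universally truthful.

Since $C\le2\Lambda C'$, the packing in Lemma 3.1 splits an optimal schedule among $10\Lambda$ clouds of capacity $C'$. The competitive ratio is therefore at most $10\Lambda\alpha$, where $\alpha\le100$ is the ratio of the plan. For fixed $\varepsilon$ this is $O(R(\kappa,s))$, which is again optimal because the lower bound uses unit demands.

Second, Theorem 2.1 measures the hardware cost of lacking checkpoints. At constant slackness, a provider that cannot resume jobs needs $\Omega(\log\kappa/\log\log\kappa)$ times the capacity of the offline optimum to guarantee a constant fraction of its welfare. For the same unit-demand inputs, a provider that can resume jobs needs no extra capacity [Lucier et al. 2013].

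## 5 Conclusion and Future Work

We have determined, up to constant factors, the optimal randomized competitive ratio for cloud allocation with restarts whenever the slackness is bounded away from $1$. In this range, arbitrary demands and truthfulness in expectation cost only a constant factor. The inability to resume jobs costs a factor of order $1+\log\kappa/\log(s\log\kappa)$.

Three questions are left open here. The first is the exact dependence on $\varepsilon$ when it tends to $0$ as $\kappa$ grows. The second is whether the optimal ratio can be achieved with universal truthfulness for all demands, or without discarding completed output. The third concerns jobs that may be resumed a bounded number of times, a model that lies between ours and that of Lucier et al.
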